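# When Is Random Projection Lossless in Sparse Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $s$-sparse linear bandits in dimension $d$ where the decision-maker never sees a feature vector, only its image under an $m\times d$ matrix of her choice. Contexts may be chosen adaptively, and no eigenvalue, margin or signal condition is imposed.

We show that the price of projection is additive. For polynomially many arms and a horizon $T\ge d^9$, any policy for the unprojected problem can be run on the projections, at the cost of a constant factor and an extra regret $\tilde O(\frac dm\sqrt{sT})$. This term is necessary when $m\ge d/s$. We also show that the unprojected minimax regret is $\tilde\Theta(s^{1/4}\sqrt{dT})$. Hence projecting to $s^{1/4}\sqrt d$ dimensions loses only logarithmic factors, and this threshold is sharp for $s\ge d^{2/5+\Omega(1)}$.

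For dense coefficients the threshold is $d^{3/4}$, and we determine the minimax regret for every $m\gtrsim\log T$ and every number of arms $K\ge T^2$. The results are statistical: our policies are not computationally efficient.

## KEYWORDS

Linear Bandits, Random Projection, Sparsity, Minimax Regret, Calibration

## 1 INTRODUCTION

Linear contextual bandits are often applied with more features than a decision-maker can comfortably collect, transmit or process. Random projection (RP) is a standard remedy, but its known analyses carry a penalty. A fixed projection distorts every predicted reward, and the distortion adds a term linear in $T$ to the regret [23].

Wang, Wei and Yao [22] regard this information loss as unavoidable and design LRP-Bandit to contain it. A Lasso estimate, computed from unprojected samples, decides which features are exempt from projection. Their analysis needs stochastic contexts and a compatibility condition. It leaves open the question behind the design: *how much does projection really lose, and how far can the dimension be reduced before it loses anything?*

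In this work, the decision-maker may change the projection every round, but she never sees an unprojected feature vector, even for the arm she plays. The contexts may depend on the unknown coefficients and on the whole past. We compare her minimax regret with that of a decision-maker who sees all features.

**Main Contributions:** Our main result (Theorem 3.6) is a reduction. It takes any policy for the unprojected problem with one extra coordinate and runs it on surrogate feature vectors built from the projections. Up to a constant factor and a lower-order term, the regret increases by

$$\tilde O\Big(\frac dm\sqrt{sT\min\{m,\log K\}}\Big).$$

We complement it with a lower bound (Theorem 4.1), and we determine the unprojected minimax regret for sparse coefficients (Lemmas A.2 and A.3). For $T\ge d^9$ and $T^2\le K\le T^{O(1)}$, the minimax regret is

$$\tilde\Theta\Big(s^{1/4}\sqrt{dT}+\frac dm\sqrt{sT}\Big)\qquad\text{whenever } m\ge\min\{d/s,\ s^{1/4}\sqrt d\}.$$

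The first term is the regret without projection. Thus the dimension can be reduced by a polynomial factor at only logarithmic cost. This fails for dense coefficients and $K\ge e^d$ arms, where the minimax regret is $\tilde\Theta(d^{3/2}\sqrt{T/m})$.

The main difficulty is that features reconstructed from a projection give a misspecified model, and linear bandit algorithms can amplify misspecification by $\sqrt d$ [20]. We therefore do not try to make the surrogates accurate. We make them *calibrated*: their errors are nearly uncorrelated with the effect those errors have on the simulated policy's future regret.

**Table 1: Regret bounds.** Unless stated otherwise, $T^2\le K\le T^{O(1)}$ and $T\ge d^9$. The row for [22] concerns a different regime.

| Work | Observed | Regret |
|---|---|---|
| Abbasi-Yadkori et al. [1, 2] | all features | $\tilde O(\sqrt{sdT})$ |
| Jin [16], $s=d$ | all features | $\tilde\Theta(d^{3/4}\sqrt T)$ |
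| Yu et al. [23] | a fixed projection | has a term linear in $T$ |
| Wang et al. [22], stochastic contexts with compatibility | projections and played features | $\tilde O(s^{3/2}T^{2/3}\log^{7/6}d)$ |
| Lemmas A.2, A.3 | all features | $\tilde\Theta(s^{1/4}\sqrt{dT})$ |
| Corollary 4.2 | projections only | $\tilde O(s^{1/4}\sqrt{dT}+\frac dm\sqrt{sT})$, tight as above |
| Corollary 4.3, $s=d$, $K\ge e^d$ | projections only | $\tilde\Theta(d^{3/2}\sqrt{T/m})$ |

**Related Literature:** Sketched bandit algorithms [18] read the full features and compress the covariance matrix. Hanna et al. [13] limit communication under stochastic contexts, and use about $5d$ bits per context when the distribution is unknown. Regression from a few attributes or projections is studied in [9, 15], and bandits with limited expert advice in [17]. We are not aware of earlier published work that identifies when projection preserves the minimax regret.

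The closest result is that of Jin [16], who determined the unprojected minimax regret for dense coefficients and adaptive contexts. Lemma A.2 combines Jin's repair experts with the online-to-confidence-set conversion of [2]. We also use Jin's device of charging a bonus to the played arm through an extra coordinate. As in [16], our lower bounds hide a good arm among decoys.

Our calibration step follows Hart's minimax argument [14], in the spirit of outcome indistinguishability [12], with the Prod update of [8]. Independent views of one sample are used as in [9], and a variance bonus as in [4]. Lemma 3.1 combines Clarkson's reweighting [10] with leverage scores taken in reverse order [6].

## 2 PROBLEM STATEMENT AND PRELIMINARIES

An unknown vector $\beta\in\mathbb R^d$ is fixed. Each round $t\le T$ has three steps.

1. The environment chooses $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, where $K\ge2$. It may use $\beta$, private randomness, and all earlier features, projections, arms and rewards.
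2. Without seeing these vectors, the decision-maker chooses $P_t\in\mathbb R^{m\times d}$. She observes $P_tx_{t,a}$ for every arm $a$.
3. She plays an arm $a_t$ and observes $y_t=\langle x_{t,a_t},\beta\rangle+\epsilon_t$, where $\epsilon_t$ is fresh $N(0,1)$ noise.

Her regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\langle x_{t,a},\beta\rangle-\langle x_{t,a_t},\beta\rangle\Big].$$

Norms are Euclidean. Put $\ell=\log T$ and $\delta=T^{-10}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. We make two assumptions, in which $c_0$ is a large absolute constant.

**A.1:** $\|\beta\|\le1$, $\beta$ has at most $s$ nonzero entries, and $\|x_{t,a}\|\le1$.

**A.2:** $T\ge 2$ and $c_0\ell\le m\le d\le T$.

Let $\mathfrak R_m(d,s)$ be the minimax regret, with $K$ and $T$ suppressed. Let $\mathfrak R(d,s)$ be the minimax regret when all features are observed. Then $\mathfrak R_m$ is nonincreasing in $m$, and $\mathfrak R_m\ge\mathfrak R$.

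For upper bounds, fix a $T^{-3}$-net $\Theta$ of the vectors $\beta$ allowed by A.1, with $H:=\log|\Theta|=O(s\ell)$. Generating rewards from the point of $\Theta$ nearest to $\beta$ changes the law of the interaction by at most $T^{-2}$ in total variation. It therefore changes the regret by $O(1)$, and we may assume $\beta\in\Theta$.

Let $n=\lfloor(m-1)/3\rfloor$. A *sketch* is $\sqrt{d/n}$ times the first $n$ rows of a uniformly random $d\times d$ orthogonal matrix. A sketch $G$ satisfies $\mathbb EG^\top G=I$ and $\|G\|^2=d/n$.

**Lemma 2.1** ([11, Lemma 2.2] and polarization). *For fixed $u,v$ and $0<\rho<1$,*
$$\mathbb P\big(|\langle Gu,Gv\rangle-\langle u,v\rangle|>\rho\|u\|\|v\|\big)\le4e^{-n\rho^2/12}.$$

By A.2, the right side is at most $\delta$ when $\rho=1/2$.

## 3 SCP-BANDIT ALGORITHM

This section develops the Surrogate-Context Projection Bandit (SCP-Bandit). §3.1 constructs weights on $\Theta$ whose covariance controls every surviving hypothesis. §3.2 turns them into confidence ellipsoids using projections only. §3.3 constructs the surrogates and proves the reduction. We omit the index $t$ when the round is fixed.

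### 3.1 Weights and Hypothesis Selection

We maintain an active set $V\subseteq\Theta$, a distribution $q$ on $V$, and totals $A(\theta)$. Initially $V=\Theta$, $q$ is uniform and $A=0$. Let $\lambda=T^{-8}$, and let $\tau$ be a parameter. Two operations alternate.

*Widening.* While some affine function $f$ satisfies
$$\max_Vf^2=1\qquad\text{and}\qquad\mathbb E_qf^2+\lambda\|\nabla f\|^2<1/\tau,$$
replace $q$ by the distribution proportional to $q\,(1+f^2)$.

*Reweighting.* Given scores $g:V\to\mathbb R$, add $g(\theta)-\log\mathbb E_qe^g$ to each $A(\theta)$, and replace $q$ by the distribution proportional to $qe^g$. Then delete every $\theta$ with $A(\theta)<-6\ell$ and renormalize. A maximizer of $g$ is never deleted, so $V$ stays nonempty.

After widening, define
$$\mu=\mathbb E_q\theta,\qquad S=\big(\tau(\mathrm{Cov}_q(\theta)+\lambda I)\big)^{1/2},\qquad\xi_\theta=S^{-1}(\theta-\mu).$$

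**Lemma 3.1.** *There is $\tau=O(d\ell)$ such that, for any sequence of scores, widening terminates and every active $\theta$ satisfies $A(\theta)\le2H+6\ell$. After widening, $\|\xi_\theta\|\le1$ for every active $\theta$.*

**Proof.** Consider any finite initial part of the run, containing $N$ widening steps. Order $\Theta$ with the survivors first, followed by the other points in reverse order of deletion. Every active set that occurred is then a prefix.

Apply Lemma A.1 in the appendix to this order. It gives a set $\mathcal B$ of size at most $k_0=O(d\ell)$. Take $\tau=8k_0$, with $k_0\ge2$.

Suppose a widening step uses $f=c+\langle u,\cdot\rangle$. Then $|c|\le1+\|u\|$, so
$$\lambda(c^2+\|u\|^2)\le2\lambda+3/\tau\le1/2.$$
Lemma A.1 gives $\sum_{\mathcal B\cap V}f^2\ge1/2$, and hence $\sum_{\mathcal B\cap V}\log(1+f^2)\ge1/4$.

Let $b(\theta)$ be the running sum of $\log(1+f(\theta)^2)$ over the widening steps at which $\theta$ is active. Each such step has normalizer at most $e^{1/\tau}$, and deletions only increase the remaining weights. So, while $\theta$ is active,
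$$0\ge\log q(\theta)\ge-H+A(\theta)+b(\theta)-N/\tau.\tag{1}$$

Active points have $A\ge-6\ell$, so the final value of $b(\theta)$ is at most $H+6\ell+N/\tau$. Summing over $\mathcal B$ gives
$$N/4\le k_0(H+6\ell)+N/8.$$
Thus $N\le\tau(H+6\ell)$. This proves termination, and (1) gives the bound on $A$.

When widening stops, the functions $\theta\mapsto\langle u,\theta-\mu\rangle$ satisfy $\langle u,\theta-\mu\rangle^2\le\|Su\|^2$ on $V$ for all $u$. Equivalently, $\|\xi_\theta\|\le1$. □

Ordinary exponential weights can leave $\beta$ far outside the ellipsoid given by their covariance. Widening prevents this, and it costs only a constant factor in the entropy term.

### 3.2 Random Projection and Coefficient Estimation

In each round, widen and draw independent sketches $G_1,G_2,G_3$. Let $P_t$ consist of the rows of $\mu^\top$, $G_1S$, $G_2S$ and $G_3S$. With $w_a=Sx_a$, the decision-maker observes $\hat y_a=\langle x_a,\mu\rangle$ and the vectors $G_iw_a$. Note that
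$$\langle x_a,\theta\rangle=\hat y_a+\langle w_a,\xi_\theta\rangle.$$

Let $w=w_{a_t}$, and let $G$ be $G_1$ stacked on $G_2$. Put
$$\hat W=\|Gw\|,\qquad\omega=\frac1{1+\hat W},\qquad\ell_1=5\sqrt\ell,\qquad\eta=\frac n{12d\ell_1}.$$
At the end of the round, reweight with the scores $g=\phi r+\phi^2/2$, where
$$\phi(\theta)=\eta\omega\langle Gw,G\xi_\theta\rangle,\qquad r(\theta)=\mathrm{clip}_{[-1,1]}\Big(\frac\omega{\ell_1}\big(y-\hat y_{a_t}-\langle G_3w,G_3\xi_\theta\rangle\big)\Big).\tag{2}$$

**Theorem 3.2.** *Suppose each arm is chosen without using the current $G_2$ and $G_3$. With probability at least $1-2T^{-3}$, $\beta$ is never deleted. Moreover,*
$$\mathbb E\sum_{t=1}^T\min\{1,\hat W_t^2\}\le B:=O(sd^2\ell^3/m).$$

**Proof.** Fix a round in which $\beta$ is active, and condition on everything except $G_3$ and $\epsilon_t$. Since $G_2$ is independent of $w$, we have $\|w\|\le2\hat W$ except with probability $\delta$. Assume this in Steps 1 and 2.

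*Step 1: The residual is nearly unbiased.* Fix an active $\theta$. With probability at least $1-2\delta$, we have $|\epsilon_t|\le\ell_1$ and $|\langle G_3w,G_3\xi_\theta\rangle|\le\frac32\|w\|$. In that case the clipping in (2) is inactive. The unclipped variable has second moment at most $d^2$. By Cauchy–Schwarz,
$$\bar r(\theta):=\mathbb E\,r(\theta)=\frac\omega{\ell_1}\langle w,\xi_\beta-\xi_\theta\rangle+O(T^{-4}).$$

*Step 2: One-round drift.* Write $\phi(\theta)=\langle v,\xi_\theta\rangle$ with $v=\eta\omega G^\top Gw$. Then
$$\langle v,w\rangle=\eta\omega\hat W^2,\qquad\|v\|^2\le\frac{2d}n\eta^2\omega^2\hat W^2.$$
In particular, $|\phi|\le1/8$. Hoeffding's lemma gives
$$\mathbb Ee^{-g(\beta)}\le e^{-\phi(\beta)\bar r(\beta)}=1+O(T^{-4}),\qquad\mathbb Ee^{g}\le e^{\phi\bar r+\phi^2}\le1+\phi\bar r+3\phi^2.$$

We have $\mathbb E_q\xi=0$ and $\mathbb E_q\xi\xi^\top=I/\tau-\lambda S^{-2}$. Also,
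$$|\lambda v^\top S^{-2}w|=|\lambda v^\top S^{-1}x_{a_t}|\le\sqrt\lambda.$$
Averaging over $q$ and using the value of $\eta$,
$$\mathbb E\,\mathbb E_qe^g\le1-\Delta_t+O(T^{-4}),\qquad\text{where }\Delta_t=\frac{\eta\,\omega^2\hat W^2}{2\tau\ell_1}.$$

*Step 3: Summation.* Let $A_t$ be the totals after round $t$. Define
$$M_t=\exp\Big(\tfrac12\sum_{i\le t}\Delta_i-\tfrac12A_t(\beta)\Big),$$
frozen after the round in which $\beta$ is deleted. Its one-round ratio is $e^{\Delta_t/2}(e^{-g(\beta)}\mathbb E_qe^g)^{1/2}$.

This ratio is always $O(1)$. By Step 2 and $\sqrt{ab}\le(a+b)/2$, its conditional mean is at most $1+O(T^{-4})$. Ville's inequality gives $\max_tM_t\le T^3$ with probability at least $1-2T^{-3}$.

On this event, $0\le\sum_{i\le t}\Delta_i\le A_t(\beta)+6\ell$, so $\beta$ is never deleted. Lemma 3.1 then gives $\sum_t\Delta_t\le2H+12\ell$. The claim follows from $\min\{1,\hat W^2\}\le4\omega^2\hat W^2$. □

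These ellipsoids already support an optimistic policy for any number of arms.

**Corollary 3.3.** *For every $K$, playing an arm that maximizes $\hat y_a+2\|G_1w_a\|$ gives regret $\tilde O(d\sqrt{sT/m})$.*

**Proof.** Let $a^*$ be an optimal arm. Except with probability $O(T^{-3})$, $\beta$ is active, $\|w_{a^*}\|\le2\|G_1w_{a^*}\|$ and $\|w\|\le2\hat W$. The regret of the round is then at most $\min\{2,4\hat W\}$. Cauchy–Schwarz gives a total of $4\sqrt{TB}+O(1)$. □

This rate is optimal for dense coefficients when $\log K\gtrsim m$. With fewer arms we can do much better.

### 3.3 Surrogate Contexts and the Algorithm

Put $z=T^{-1/3}$ and $\rho=\sqrt{12\log(4K/\delta)/n}$. The construction below is for $\rho\le1/2$.

**The simulated policy.** Fix a policy $\pi$ for the unprojected problem with dimension $d+1$ and sparsity $s+1$. Let $R_\pi$ be its worst-case regret. Fix also a finite $\delta$-net $\mathcal N$ of the unit ball of $\mathbb R^d$.

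A *surrogate menu* is a list $\bar X=(\bar x_a,c_a)_{a\le K}$ with $\bar x_a\in\mathcal N$ and $c_a\in[0,1]\cap\delta\mathbb Z$. We show it to $\pi$ as the vectors $(\bar x_a,c_a)/\sqrt2$, and we identify $\theta$ with $(\theta,1)/\sqrt2$. Under $\theta$, arm $a$ then has mean $\frac12(\langle\bar x_a,\theta\rangle+c_a)$.

For a history $h$ of $\pi$, let $U_\theta(h)$ be twice the sum of

- the regret already incurred in $h$ under $\theta$, and
- the largest expected regret that surrogate menus can force on $\pi$ under $\theta$ in its remaining rounds.

There are finitely many surrogate menus, so backward induction defines $U_\theta$. We have $0\le U_\theta\le3T$ and $U_\theta(\emptyset)\le2R_\pi$.

Let $\psi(u)=u-u^2/(12T)$. On $[0,3T]$, it is concave, increasing and 1-Lipschitz, with $u/2\le\psi(u)\le u$.

Fix $h$ and $\bar X$, and let $\pi_a$ be the probability that $\pi$ plays $a$. Define $F_{\theta,a}(e)=\psi(U_\theta(h'))$, where $h'$ extends $h$ by the menu $\bar X$, the arm $a$ and the reward $\frac12(\langle\bar x_a,\theta\rangle+c_a)+e$. For $e\sim N(0,1)$, put
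$$D^0_{\theta,a}=\tfrac12\mathbb E[eF_{\theta,a}(e)],\qquad D_{\theta,a}=D^0_{\theta,a}\,\mathbf 1\{|D^0_{\theta,a}|\le108Tz\}.$$
These numbers measure how a small bias in the reward affects the future regret of $\pi$.

**Lemma 3.4.** *If $|\zeta_a|\le3z$ for all $a$, then*
$$\sum_a\pi_a\mathbb EF_{\theta,a}(e+\zeta_a/2)\le\psi(U_\theta(h))+\sum_a\pi_a\Big(\zeta_aD_{\theta,a}-\frac{D_{\theta,a}^2}{36T}+9T\zeta_a^4\Big).$$

**Proof.** Let $v_a^2=\mathrm{Var}\,F_{\theta,a}(e)$, so $|D^0_{\theta,a}|\le v_a$. By definition, $\sum_a\pi_a\mathbb EU_\theta(h')\le U_\theta(h)$. Also $\mathbb E\psi(U)=\psi(\mathbb EU)-\mathrm{Var}(U)/(12T)$. The properties of $\psi$ therefore give
$$\sum_a\pi_a\Big(\mathbb EF_{\theta,a}(e)+\frac{v_a^2}{12T}\Big)\le\psi(U_\theta(h)).\tag{3}$$

For $|b|\le1$, the variable $\exp(be-b^2/2)-1-be$ has mean zero and variance $\exp(b^2)-1-b^2\le b^4$. A Gaussian change of measure with $b=\zeta_a/2$, followed by Cauchy–Schwarz, gives
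$$\mathbb EF_{\theta,a}(e+\zeta_a/2)\le\mathbb EF_{\theta,a}(e)+\zeta_aD^0_{\theta,a}+\zeta_a^2v_a.$$

Finally,
$$\zeta_a^2v_a\le\frac{v_a^2}{36T}+9T\zeta_a^4,\qquad\zeta_aD^0_{\theta,a}\le\zeta_aD_{\theta,a}+\frac{v_a^2}{36T}.$$
The second inequality holds because truncation occurs only when $3z<|D^0_{\theta,a}|/(36T)$. Combine these bounds with (3) and $D_{\theta,a}^2\le v_a^2$. □

**Choosing the surrogates.** Let $W_a=2\|G_1w_a\|$, and consider a round in which all $W_a\le z$. Let $c_a$ be $2\rho W_a$ rounded up to a multiple of $\delta$. Define the following observable quantities:
$$a(\theta)\in\arg\max_a\big\{\hat y_a+\langle G_1w_a,G_1\xi_\theta\rangle+\rho W_a\big\},$$
$$\mathcal X_a=\{x:\ \|x\|\le1,\ \langle x,\mu\rangle=\hat y_a,\ \|Sx\|\le W_a\}.$$

A surrogate menu is *admissible* if it uses these $c_a$ and each $\bar x_a$ is within $\delta$ of $\mathcal X_a$. For $\theta\in V$, define a test of $\bar X$ against $X=(x_a)_a$:
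$$\Gamma_\theta(X,\bar X)=\sum_ak_{\theta,a}\langle x_a-\bar x_a,\theta\rangle,\qquad k_{\theta,a}=\mathbf 1\{a=a(\theta)\}+\pi_a(2D_{\theta,a}-1).$$
Here $\pi_a$ and $D_{\theta,a}$ depend on $\bar X$, and $\sum_a|k_{\theta,a}|\le8T$.

**Lemma 3.5.** *Suppose all $\mathcal X_a$ are nonempty. For nonnegative weights $\bar p$ on $V$ with total at most one, there is a distribution $\nu$ on admissible menus such that*
$$\mathbb E_{\bar X\sim\nu}\sum_{\theta\in V}\bar p(\theta)\Gamma_\theta(X,\bar X)\le8T\delta\qquad\text{for all }X\in\prod_a\mathcal X_a.$$

**Proof.** With the observed quantities held fixed, the left side is linear in $\nu$ and affine in $X$. Both range over compact convex sets. For any given $X$, the menu of nearest net points achieves the bound. The minimax theorem gives one $\nu$ that works for every $X$. □

The tests are not observable, so we estimate them using $G_3$:
$$\hat\Gamma_\theta=\sum_ak_{\theta,a}\,\mathrm{clip}_{[-4z,4z]}\big(\hat y_a+\langle G_3w_a,G_3\xi_\theta\rangle-\langle\bar x_a,\theta\rangle\big).$$

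---

**SCP-Bandit Algorithm**

Initialize $V,q,A$ as in §3.1. Set $h=\emptyset$, $p(\theta)=1$ for all $\theta\in\Theta$, and $\kappa=1/(2400Tz^2)$. In each round:

1. Widen, project as in §3.2, and compute the $W_a$.
2. Keep the arms with $\hat y_a+W_a\ge\max_b(\hat y_b-W_b)$. Replace every other arm by a copy of a kept arm.
3. If $\max_aW_a>z$, play an arm attaining the maximum and go to step 7.
4. If some $\mathcal X_a$ is empty, play any arm and go to step 7.
5. Draw $\bar X$ from Lemma 3.5 with $\bar p=p/\sum_\Theta p$. Show it to $\pi$ and play the arm that $\pi$ chooses. Give $\pi$ the reward $\frac12(y+c_{a_t})$ plus independent $N(0,3/4)$ noise, and extend $h$.
6. Multiply $p(\theta)$ by $1+\kappa\hat\Gamma_\theta$ for each $\theta\in V$.
7. Reweight $q$ with the scores (2).

---

**Theorem 3.6.** *Under A.1 and A.2, SCP-Bandit (if $\rho\le1/2$) or the policy of Corollary 3.3 (if $\rho>1/2$) has regret at most*
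$$4R_\pi+\tilde O\Big(\frac dm\sqrt{sT\min\{m,\log K\}}+\frac{sd^2}m\,T^{1/3}\Big).$$
*Consequently, the same bound holds for $\mathfrak R_m(d,s)$ with $R_\pi$ replaced by $\mathfrak R(d+1,s+1)$.*

**Proof.** If $\rho>1/2$, then A.2 gives $\log K=\Omega(m)$, and Corollary 3.3 suffices. So assume $\rho\le1/2$, which implies $\log K\le m$. The arm is chosen without the current $G_2$ and $G_3$, so Theorem 3.2 applies. Write $f_a=\langle x_a,\beta\rangle$.

*Step 1: Good rounds.* Call a round good if $\beta$ is active and every arm satisfies
$$\|w_a\|\le W_a,\qquad|\hat y_a+\langle G_1w_a,G_1\xi_\beta\rangle-f_a|\le\rho W_a.\tag{4}$$
Goodness is determined without reference to the current $\bar X$, $a_t$, $G_3$ or noise. By Lemma 2.1 and Theorem 3.2, a round fails to be good with probability $O(T^{-3})$.

Every one-round quantity summed below is $O(T)$ in absolute value, so the other rounds contribute $O(1)$ in total. In a good round, step 2 keeps an optimal arm $a^*$, and $x_a\in\mathcal X_a$ for every $a$.

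*Step 2: Rounds decided in step 3.* The played arm $a$ was kept, so $\hat y_a+W_a\ge\hat y_{a^*}-W_{a^*}$. Hence $f_{a^*}-f_a\le4W_a$. Since $z<W_a\le2\hat W$, the regret of the round is at most $16\min\{1,\hat W^2\}/z$. These rounds cost at most $16B/z$.

From now on, sums over $t$ range over the rounds that reach step 5.

*Step 3: Comparison with the simulated regret.* In a good round, admissibility gives, for every $\theta\in V$,
$$|\langle x_a-\bar x_a,\theta\rangle|\le2W_a+\delta\le3z.\tag{5}$$
Let $\zeta_a=\langle x_a-\bar x_a,\beta\rangle$ and $\bar f_a=\langle\bar x_a,\beta\rangle+c_a$. By (4) and the definition of $a(\beta)$, we have $f_{a^*}\le f_{a(\beta)}+c_{a(\beta)}$. Therefore
$$f_{a^*}-f_{a_t}\le\big(\max_a\bar f_a-\bar f_{a_t}\big)+\zeta_{a(\beta)}-\zeta_{a_t}+c_{a_t}.$$

The terms in parentheses sum to at most $U_\beta(h)\le2\psi(U_\beta(h))$, for the final history $h$. The reward given to $\pi$ is $\bar f_{a_t}/2+\zeta_{a_t}/2$ plus fresh standard Gaussian noise. So Lemma 3.4 bounds the expected increments of $\psi(U_\beta)$.

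Put $J_t=\sum_a\pi_aD_{\beta,a}^2$. The regret of these rounds is then at most
$$4R_\pi+\mathbb E\sum_t\Big(\Gamma_\beta-\frac{J_t}{18T}+18T\zeta_{a_t}^4+c_{a_t}\Big)+O(1).\tag{6}$$

*Step 4: Calibration.* In a good round, (5) and Lemma 2.1 show that each clipping in $\hat\Gamma_\theta$ is active with probability at most $\delta$. The unclipped terms are unbiased and of size $O(d)$. Hence $\hat\Gamma_\theta$ has conditional mean $\Gamma_\theta+O(Td\delta)$.

Deterministically, $|\hat\Gamma_\theta|\le8z(1+\sum_a\pi_a|D_{\theta,a}|)$. It follows that
$$|\kappa\hat\Gamma_\theta|\le\tfrac12,\qquad\kappa\hat\Gamma_\beta^2\le128\kappa z^2(1+J_t)\le\frac{1+J_t}{18T}.$$

Let $Z=\sum_\Theta p$, so that initially $\log Z=H$. In one round, $\kappa^{-1}\log Z$ increases by at most $\sum_V\bar p(\theta)\hat\Gamma_\theta$. By Lemma 3.5, this has conditional mean at most $O(Td\delta)$ in a good round.

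Now use $p(\beta)\le Z$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. We obtain
$$\mathbb E\sum_t\Gamma_\beta\le\frac H\kappa+\mathbb E\sum_t\frac{J_t}{18T}+O(1).$$
The terms in $J_t$ cancel against those in (6).

*Step 5: The remaining terms.* In these rounds, $W_{a_t}\le2\min\{1,\hat W_t\}$. By (5) and Theorem 3.2,
$$\mathbb E\sum_t18T\zeta_{a_t}^4=O(Tz^2B),\qquad\mathbb E\sum_tc_{a_t}\le4\rho\sqrt{TB}+1.$$
Also $H/\kappa=O(Tz^2B)$ and $Tz^2=1/z=T^{1/3}$. The total regret is therefore
$$4R_\pi+O\big(\rho\sqrt{TB}+BT^{1/3}\big),$$
which is the stated bound. □

The leading extra term has two sources. Learning from projections widens the confidence intervals by $\sqrt{d/m}$. Recognizing a good arm through a projection costs another factor $\sqrt{d/m}$. The next section shows that both factors can be forced together.

## 4 LOWER BOUND AND THE LOSSLESS DIMENSION

### 4.1 The Cost of Projection

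**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Assume A.1, A.2, $m\le cd$ and $T\ge d^4$. If $2\ell\le L\le\min\{m,\log K,sm/d\}$, then*
$$\mathfrak R_m(d,s)\ge c\,\frac dm\sqrt{sT}\,\max\Big\{1,\sqrt{\frac{sL}{d\ell}}\Big\}.$$

**Proof.** The environment hides one good arm among Gaussian decoys. Whenever the decision-maker looks in a direction correlated with $\beta$, it stops using that direction. Notation is local to this proof.

By duplicating arms, assume $K=\lceil e^L\rceil$. We first fix a large constant $C$ and then take $c$ small. Constants in $O(\cdot)$ do not depend on $C$. Note that $s\ge d/m\ge1/c$. Put
$$\alpha_1=\frac{Cm}d,\quad\alpha_2=\frac{C\ell}s,\quad b^2=\frac L{2\alpha_1},\quad\chi=\min\{L\alpha_1,m\alpha_2\},\quad\sigma^2=\frac s{CT\chi}.$$
Then $b^2\le s/C$, $\chi\ge1/d$ and $\sigma^2\le d^2/T$.

*Step 1: The prior.* Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Independently in each block, give $\beta$ one entry $\pm s^{-1/2}$, with uniform position and sign. Then $\mathbb E\beta\beta^\top\preceq2I/d$.

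Let $\Pi$ be a fixed orthogonal projector of rank at most $d/32$, so that $\mathbb E\|\Pi\beta\|\le1/4$. Write $\|\Pi\beta\|=\langle v,\beta\rangle$ with $v$ in the range of $\Pi$ and $\|v\|\le1$. Changing block $i$ lowers $\|\Pi\beta\|$ by at most $2\|v_i\|/\sqrt s$, where $v_i$ is block $i$ of $v$. These decrements have squared sum at most $4/s$.

The one-sided bounded differences inequality [5, Theorem 6.7] bounds the probability of exceeding the mean by $x$ by $\exp(-sx^2/8)$. Hence
$$\mathbb P(\|\Pi\beta\|^2>1/2)\le e^{-s/40}.\tag{7}$$

*Step 2: The environment.* It keeps a subspace $E_t$, with $E_1=\{0\}$. Let $Q_t$ project onto $E_t^\perp$. It draws a uniform arm $A_t$ and independent $Z_a\sim N(0,I)$, and offers
$$x_{t,a}=\sigma Q_t\big(Z_a+b\beta\,\mathbf 1\{a=A_t\}\big).$$
We enforce the norm constraint in Step 5.

Let $\Pi_t$ project onto the row space of $P_tQ_t$. Put $g_a=\Pi_tZ_a$ and $v_a=\Pi_tx_{t,a}/\sigma$. The vectors $v_a$ determine what the decision-maker sees. Let $u_t=v_{a_t}/\|v_{a_t}\|$, or $u_t=0$ if $v_{a_t}=0$. After the round:

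- If $\|\Pi_t\beta\|^2>\alpha_1$, the round has type 1, and the range of $\Pi_t$ is added to $E_t$.
- Otherwise, if $\langle u_t,\beta\rangle^2>\alpha_2$, it has type 2, and $u_t$ is added.
- Otherwise it has type 0, and nothing is added.

The added pieces are mutually orthogonal, so the squared projections of $\beta$ on them sum to at most one. There are thus at most $1/\alpha_i\le s/(C\ell)$ rounds of type $i\in\{1,2\}$. Moreover,
$$\dim E_{T+1}\le\frac{2d}C,\qquad\sum_t\|\Pi_t\beta\|^2\le T\alpha_1+1,\qquad\sum_t\langle u_t,\beta\rangle^2\le T\alpha_2+1.\tag{8}$$

*Step 3: The rewards are small.* Condition on $\beta$, the past and $P_t$, in a round not of type 1. Let $\mathbb P_0$ make the $v_a$ independent standard Gaussians in the range of $\Pi_t$.

Let $\Lambda_a$ be the likelihood ratio with respect to $\mathbb P_0$ given $A_t=a$. Under $\mathbb P_0$, the $\Lambda_a$ are independent, with mean one and second moment at most $\exp(b^2\alpha_1)=e^{L/2}$. So the law of $(v_a)_a$ has chi-square divergence at most $e^{L/2}/K\le1/T$ from $\mathbb P_0$. Also,
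$$\mathbb P(a_t=A_t)\le\frac1K\,\mathbb E_0\max_a\Lambda_a\le\sqrt{e^{L/2}/K}\le T^{-1/2}.$$
Including the rounds of type 1, the planted arm is played at most $2\sqrt T$ times in expectation.

Given also $(v_a)_a$, $A_t$ and $a_t$, the reward is Gaussian. Its variance lies in $[1,1+\sigma^2]$, and its mean is
$$r_t=\sigma\langle g_{a_t},\beta\rangle+\sigma b\|Q_t\beta\|^2\,\mathbf 1\{a_t=A_t\}.$$
Since $\|v_{a_t}-g_{a_t}\|\le b\,\mathbf 1\{a_t=A_t\}$,
$$|r_t|/\sigma\le\min\big\{|\langle g_{a_t},\beta\rangle|,\ \|g_{a_t}\|\,|\langle u_t,\beta\rangle|\big\}+3b\,\mathbf 1\{a_t=A_t\}.$$

The conditional mean of $\max_a\langle g_a,\beta\rangle^2$ is $O(L\|\Pi_t\beta\|^2)$. The maximum of $\|g_a\|^2$ over all arms and rounds has mean $O(m+\log KT)=O(m)$. With (8) and $T\ge d^4$, this gives
$$\mathbb E\sum_tr_t^2=O\big(\sigma^2(T\chi+b^2\sqrt T)\big)=O(\sigma^2T\chi)=O(s/C).\tag{9}$$

*Step 4: Little is learned.* Let the transcript contain the decision-maker's random seed, all $v_a$, all rewards and all types. It determines every $E_t$.

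Compare its law with a reference law that does not depend on $\beta$. Under the reference, the $v_a$ follow $\mathbb P_0$, rewards are $N(0,1)$, and types 1 and 2 each have probability $1/T$. The chain rule and convexity of relative entropy bound the expected contributions as follows.

- The $v_a$ contribute at most $b^2/2$ over the rounds of type 1, and at most $1$ over the other rounds.
- The rewards contribute at most $\frac12\mathbb E\sum_tr_t^2+T\sigma^4$.
- The types contribute at most $2s/C+3$.

The mutual information $\mathcal I$ between $\beta$ and the transcript is therefore $O(s/C+1)$. By (7), (8) and data processing,
$$\mathbb P\big(\|Q_{T+1}\beta\|^2<1/2\big)\le\frac{\mathcal I+\log2}{s/40}\le\frac14.$$

*Step 5: Regret.* In every round, the planted arm has expected mean reward $\sigma b\,\mathbb E\|Q_t\beta\|^2\ge3\sigma b/8$. By (9), the decision-maker's expected total reward is $O(\sigma T\sqrt\chi)=O(\alpha_1\sigma bT)$. This is at most $\sigma bT/8$ when $c$ is small. The regret is therefore at least $\sigma bT/4$, which has the stated order.

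Finally, $\sigma\le1/d$ and $b\le\sqrt d$. All features lie in the unit ball unless some $\|Z_a\|>d/2$, an event of probability at most $KTe^{-\Omega(d^2)}\le T^{-2}$. If it occurs, offer only zero vectors from that round on. The unmodified regret has second moment $O(T^2)$, so this changes the expectation by $O(1)$. □

### 4.2 Minimax Regret

**Corollary 4.2.** *Assume A.1, A.2, $T\ge d^9$ and $d\le K\le T^{O(1)}$. Then*
$$\mathfrak R(d,s)=\tilde\Theta\big(s^{1/4}\sqrt{dT}\big),\qquad\mathfrak R_m(d,s)=\tilde O\Big(s^{1/4}\sqrt{dT}+\frac dm\sqrt{sT}\Big).$$
*The second bound is tight up to logarithmic factors if $m\ge s^{1/4}\sqrt d$. It is also tight if $m\ge d/s$ and $K\ge T^2$.*

**Proof.** Lemmas A.2 and A.3 give the first statement. Theorem 3.6 and Lemma A.2 give the second, because $T\ge d^9$ makes the $T^{1/3}$ term at most $\frac dm\sqrt{sT}$.

If $m\ge s^{1/4}\sqrt d$, the first term dominates and $\mathfrak R_m\ge\mathfrak R$ suffices. If $m\ge d/s$, put $m'=\lceil2\ell m\rceil$. When $m'\le cd$, apply Theorem 4.1 to $\mathfrak R_{m'}\le\mathfrak R_m$ with $L=2\ell$. Otherwise $d/m=O(\ell)$, and the first term again dominates up to a logarithmic factor. □

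Thus $s^{1/4}\sqrt d$ dimensions always suffice to match the unprojected regret, up to logarithmic factors. When $s\ge d^{2/5+\Omega(1)}$, this dimension is polynomially larger than $d/s$. For $K\ge T^2$, any polynomially smaller projection then loses a polynomial factor.

**Corollary 4.3.** *Assume A.1, A.2, $T\ge d^9$ and $K\ge T^2$. Put $L=\min\{d,\log K\}$. Then*
$$\mathfrak R_m(d,d)=\tilde\Theta\Big(\sqrt{dT}\,\Big[(dL)^{1/4}+\frac dm\sqrt{\min\{m,L\}}\Big]\Big).$$

**Proof.** Jin [16] proves that $\mathfrak R(d,d)=\tilde\Theta(\sqrt{dT}(dL)^{1/4})$ for $K\ge d$ and $T\ge d^2$, under our norm and noise conventions. Theorem 3.6 gives the upper bound.

For the lower bound, $\mathfrak R_m\ge\mathfrak R$ gives the first term. If $m\le cd$, Theorem 4.1 with $\min\{m,L\}$ in place of $L$ gives the second. If $m>cd$, the second term is at most a constant times the first. □

For dense coefficients, the lossless dimension is therefore $d^{3/4}L^{1/4}$, up to logarithmic factors. When $K\ge e^d$, the regret is $\tilde\Theta(d^{3/2}\sqrt{T/m})$. As $m$ grows from logarithmic size to $d$, this runs from the guarantee of linear Thompson sampling [3] to that of OFUL [1].

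## 5 CONCLUSION AND FUTURE WORKS

**Conclusion.** Projection adds a term to the regret rather than multiplying it. For polynomially many arms and long horizons, that term is at most $\tilde O(\frac dm\sqrt{sT})$. It falls below the unprojected minimax regret at dimension $s^{1/4}\sqrt d$. No unprojected samples or distributional conditions are needed.

**Future works.** Three limitations remain.

- Our policies enumerate hypotheses and solve a dynamic program, so they are far from the efficiency sought in [22].
- The additive term is shown to be tight only for $K\ge T^2$, and the bounds do not match when $m<\min\{d/s,s^{1/4}\sqrt d\}$. We have not optimized the requirement $T\ge d^9$.
- The lower bounds use adaptive contexts. They do not apply to the stochastic model of [22], where the lossless dimension may differ.

## APPENDIX

**Lemma A.1.** *There is $k_0=O(d\ell)$ with the following property. Every ordering of $\Theta$ admits a set $\mathcal B\subseteq\Theta$ with $|\mathcal B|\le k_0$ such that, for every prefix $V$ and every $f=c+\langle u,\cdot\rangle$,*
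$$\max_Vf^2\le\sum_{\mathcal B\cap V}f^2+\lambda(c^2+\|u\|^2).$$

**Proof.** Write $\bar\theta=(\theta,1)$, and scan $\Theta$ in order, starting from $M=\lambda I$. If $\bar\theta^\top M^{-1}\bar\theta>1$, add $\theta$ to $\mathcal B$ and add $\bar\theta\bar\theta^\top$ to $M$.

Each addition at least doubles $\det M$. So $k=|\mathcal B|$ satisfies $2^k\le(1+2k/\lambda)^{d+1}$, which gives $k=O(d\ell)$. After a prefix has been scanned, all its points satisfy $\bar\theta^\top M^{-1}\bar\theta\le1$. Cauchy–Schwarz completes the proof. □

The last two lemmas concern the unprojected problem, with $d\ge2$ and $T\ge d^2$. Their notation is local.

**Lemma A.2.** $\mathfrak R(d,s)=\tilde O(s^{1/4}\sqrt{dT\log K})$.

**Proof.** We run the repair construction of [16] on labels denoised as in [2]. Let $x_t$ be the played vector.

*Step 1: Denoising.* Weight $\theta\in\Theta$ by $\exp(-\frac14\sum_{i<t}(y_i-\langle x_i,\theta\rangle)^2)$. Let $\tilde y_t$ be the weighted mean of $\langle x_t,\theta\rangle$, and put $e_t=\tilde y_t-\langle x_t,\beta\rangle$.

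With $u=\langle x_t,\theta-\beta\rangle$, one round multiplies the weight of $\theta$, relative to that of $\beta$, by $e^{-u^2/8}\le1-u^2/16$ in expectation. Let $Z_t\ge1$ be the total relative weight. By Jensen's inequality, $Z_t\exp(\sum_{i\le t}e_i^2/16)$ is a supermartingale. Hence
$$\sum_te_t^2\le16(H+\ell)$$
with probability at least $1-1/T$.

*Step 2: Experts.* Let $M_t=I+\sum_{i<t}x_ix_i^\top$, $\sigma_a=\|x_{t,a}\|_{M_t^{-1}}$ and $\alpha=s^{1/4}$. An expert is a list of at most $J=\lceil(1+16(H+\ell))/\alpha^2\rceil$ repairs. Each repair specifies a round, an arm and a sign. The number $N$ of experts satisfies $\log N=\tilde O(\sqrt s\log K)$.

Each expert keeps a vector $v$, initially zero. In round $t$ it does three things.

1. For each scheduled repair with $\sigma_a>0$, it adds $\pm\alpha M_t^{-1}x_{t,a}/\sigma_a$ to $v$.
2. It recommends an arm maximizing $\langle x_{t,a},v\rangle+\alpha\sigma_a$.
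3. After the round, it replaces $v$ by the minimizer of $\|\cdot-v\|_{M_t}^2+(\langle x_t,\cdot\rangle-\tilde y_t)^2$.

Consider the list obtained by repairing toward $\beta$ whenever some arm has $|\langle x_{t,a},v-\beta\rangle|>\alpha\sigma_a$, up to $J$ times. The potential $\|v-\beta\|_{M_t}^2$ starts at most at one. It falls by more than $\alpha^2$ at each repair and rises by at most $e_t^2$ at each update.

On the event of Step 1, $J$ repairs therefore suffice. The arm $a$ recommended by this list then always has gap at most $c_a:=2\min\{1,\alpha\sigma_a\}$. The list is random, but its recommendation in each round is determined before the arm is drawn.

*Step 3: Aggregation.* Let $x_a'=(x_{t,a},c_a)$ and $g_a=\langle x_{t,a},\beta\rangle+c_a$. Take $\eta=\sqrt{\log N/(dT)}$ and $\gamma=4\eta(d+1)$. If $\gamma>1/2$, the lemma is trivial.

Otherwise, as in [7], follow a random expert with probability $1-\gamma$. With probability $\gamma$, sample from a Kiefer–Wolfowitz design on the $x_a'$, under which every leverage is at most $d+1$ [19]. Let $\Sigma$ be the second-moment matrix of $x'_{a_t}$. Update exponential weights on the experts, with rate $\eta$, using the unbiased gains
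$$\hat g_a=x_a'^\top\Sigma^+x'_{a_t}\,(y_t+c_{a_t}).$$

Since $|\eta x_a'^\top\Sigma^+x'_{a_t}|\le1/4$, we have $\mathbb Ee^{\eta\hat g_a}\le1+\eta g_a+O(\eta^2)\,x_a'^\top\Sigma^+x_a'$. The last quadratic form averages to at most $2(d+1)$ over the experts.

Compare the total weight with the weight of the list from Step 2, and take expectations. The expected shortfall in the gains $g$ is at most $\log N/\eta+O(\eta dT)$. Hence
$$\mathrm{Regret}(T)\le O\big(\sqrt{dT\log N}\big)+\mathbb E\sum_tc_{a_t}+O(1).$$
The elliptical potential bound $\sum_t\sigma_{a_t}^2\le2d\log(1+T)$ from [1] makes the sum $\tilde O(\alpha\sqrt{dT})$. □

**Lemma A.3.** *If $K\ge d$, then $\mathfrak R(d,s)=\Omega(s^{1/4}\sqrt{dT}/\ell)$.*

**Proof.** The $d$-armed Gaussian bandit with one nonzero mean gives $\Omega(\sqrt{dT})$ [19]. So we may assume $s\ge C\ell^2$ for a large constant $C$. Use $d$ arms and set any others to zero. Put
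$$r=\lfloor\sqrt s/2\rfloor,\quad N=\lfloor T/r\rfloor,\quad N_0=\lceil10N/d\rceil,\quad\kappa=20\ell N_0,\quad\gamma^2=\frac1{400\,r\kappa\ell}.$$
Since $N\ge d$, we have $200\ell N/d\le\kappa\le220\ell N/d$.

Take $s$ disjoint blocks of size $b=\lfloor d/s\rfloor$. Let $\beta=\gamma\sum_iu_i$, where the $u_i$ are independent uniform signed coordinate vectors in their blocks. The condition $T\ge d^2$ gives $\|\beta\|\le1$.

*Step 1: Menus.* There are $r$ phases of $N$ rounds, and any remaining rounds offer zero vectors. Phase $j$ has a hidden uniform arm $A_j$ and an auxiliary observation $Y_j=\beta+N(0,I/\kappa)$ with fresh noise.

Let $\mathcal H_j$ contain the earlier menus with the draws that define them, the earlier hidden arms, and $Y_1,\dots,Y_{j-1}$. Call a block *open* if no earlier hidden arm used it. At least $3s/4$ blocks are open.

For each arm $a$, choose a uniform set $I_a$ of $r$ open blocks. For $i\in I_a$, draw $u_{a,i}$ independently from the posterior of $u_i$ given $\mathcal H_j$. For $a=A_j$, use the true $u_i$ instead. With $\bar u_i$ the posterior mean, set
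$$x_a=\frac1{2\sqrt r}\sum_{i\in I_a}(u_{a,i}-\bar u_i).$$
Then $\|x_a\|\le1$.

By induction, the posterior is a product over blocks. On an open block it is proportional to $\exp\langle h,u_i\rangle$, where $h=\kappa\gamma\sum_{j'<j}Y_{j'}$. Given $\mathcal H_j$, the arms are therefore i.i.d. and independent of $A_j$.

Each coordinate of $h$ is Gaussian given $\beta$, with variance and absolute mean at most $1/(400\ell)$. So $\|h\|_\infty\le1/3$ except with probability $O(T^{-2})$. In that case, on open blocks, each posterior atom is at most $1/b$ and $\|\bar u_i\|_\infty\le1/2$. Consequently,
$$\langle x_{A_j},\beta\rangle\ge\gamma\sqrt r/4,\qquad\mathbb E[x_ax_a^\top\mid\mathcal H_j]\preceq2I/d.$$

The matrix Chernoff bound [21, Theorem 5.1.1] then gives $\sum_ax_ax_a^\top\preceq20\ell I$, except with probability at most $d(e/(10\ell))^{20\ell}$. Call the phase *regular* if this bound and the bound on $h$ both hold. In an irregular phase, offer only zero vectors.

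*Step 2: Rewards.* In a regular phase, offer the menu throughout, but replace an arm by zero once it has been played $N_0$ times.

A table of $N_0$ rewards per arm has the form $M\beta+N(0,I)$, with $M^\top M\preceq\kappa I$. We couple it with $Y_j$ by writing it as $MY_j$ plus independent $N(0,I-MM^\top/\kappa)$ noise.

The environment can realize this coupling. After the phase, it fills the unplayed entries with fresh rewards, and draws $Y_j$ from its conditional law given $\beta$, the menu and the table. The decision-maker's actions in the phase are thus functions of $\mathcal H_j$, the menu, $Y_j$ and independent randomness.

*Step 3: Regret.* Condition on $\mathcal H_j$ and on the draws defining a regular menu. Given $A_j=a$, the vector $\beta$ is a sample from the posterior given $\mathcal H_j$ with $r$ blocks overwritten. Overwriting moves it by at most $2\gamma\sqrt r$. So the law of $Y_j$ is within total variation $\gamma\sqrt{r\kappa}\le1/20$ of a law that does not depend on $a$.

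At most $d/10$ arms are exhausted in a phase. The hidden arm is therefore exhausted with probability at most $1/5$. If it is exhausted, a zero arm is available. The best available mean rewards thus sum to at least $N\gamma\sqrt r/5$ in expectation.

By Cauchy–Schwarz and $M^\top M\preceq\kappa I$, the mean rewards of the played arms sum to at most
$$\sqrt{N\kappa}\,\|\beta\|\le N\gamma\sqrt{220\ell}\le N\gamma\sqrt r/10.$$

Each phase is regular with probability at least $1/2$. The total regret is therefore
$$\Omega(T\gamma\sqrt r)=\Omega(\sqrt{dTr}/\ell),$$
which is the stated bound. □
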